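# Dichotomies for Policy Synthesis with PCTL* Constraints on a Fixed MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy synthesis asks how to control a Markov decision process (MDP) so that a temporal specification holds. For PCTL* the problem is undecidable, and Baumgartner, Thiébaux and Trevizan therefore fix a finite memory in advance. We ask how far this restriction can be relaxed for stochastic policies when the MDP is fixed and only the formula is input.

We first classify all finite MDPs with rational probabilities. If no cycle leads to a choice that matters up to bisimilarity, one finite memory suffices for all formulas. On every other MDP, synthesis is $\Sigma^1_1$-complete, and it is $\Sigma^0_1$-complete for finite memory of unspecified size.

We then classify all memory structures, for MDPs whose states have distinct labels and in which every cycle leading to a choice contains one. There, synthesis over a class of memory structures is decidable exactly when the number of action distributions to be chosen is bounded.

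We also show that the tableau calculus proposed for the finite case is unsound as stated, although that case is decidable.

## 1 Introduction

A policy for a Markov decision process (MDP) selects actions, possibly at random, on the basis of what it remembers. The synthesis problem is to find a policy that satisfies a given specification. Baumgartner, Thiébaux and Trevizan [1] study this problem for PCTL*. To avoid undecidability, they take a finite memory structure as given and search only for the action probabilities.

There are two natural ways to ask for more. The first is to restrict the system instead of the memory. Known undecidability proofs design a system to simulate a machine, so unrestricted synthesis might still be possible on simple systems, such as the three-state example in [1].

The second is to allow a modest unbounded memory. A policy could have a step counter or a stack, or it could remember the last $k$ states for some unspecified $k$.

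We show that both attempts fail. Our first theorem classifies every finite MDP with rational probabilities. Either all its real choices occur in a bounded initial phase, or synthesis on that one MDP is highly undecidable. Our second theorem covers MDPs with distinctly labelled states in which every cycle that leads to a choice contains one. For these, *every* class of memory structures with unboundedly many decisions has an undecidable synthesis problem. In this sense the restriction in [1] is optimal.

The difficulty is that we cannot design the MDP. Its actions may have only a tiny effect, so we store numbers as small deviations from the uniform policy and use only equations with coefficients $-1,0,1$. The path carrying the computation may lose probability at an arbitrarily fast exponential rate, so we use Hadamard matrices to shrink the stored numbers faster still. Finally, different paths may look alike, in which case a formula sees only averages. We use a counter encoding that survives averaging.

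### Related Work

Brázdil, Brožek, Forejt and Kučera [2] proved that PCTL synthesis is highly undecidable, and that finite-memory synthesis is undecidable. Bordais, Busatto-Gaston, Guha and Raskin [3] proved undecidability for globally enforced bounded-horizon constraints that may contain linear combinations of probabilities. Chodil and Kučera [4] proved that PCTL satisfiability is highly undecidable.

These reductions are free to choose the system, and they do not prescribe the memory structure. Ours work in a prescribed system and, in Theorem 2, with prescribed memory. We need the path formulas of PCTL* for this.

On the positive side, memoryless PCTL synthesis reduces to the theory of the reals [5]. Boolean combinations of unnested probability bounds are decidable with unrestricted memory [6].

We borrow three ideas. Counter values are represented by probabilities in [2]. Extreme points of a convex set are used against averaging in [4]. Hadamard-type constructions give small-coefficient linear systems with superexponential solutions in the work of Håstad [7] and of Alon and Vu [8].

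## 2 Preliminaries

An *MDP* $\mathcal M=(S,s_{\rm init},A,P,L)$ has finitely many states and actions, rational transition probabilities $P(t\mid s,\alpha)$, and a labelling $L$ by sets of atomic propositions. The nonempty set $A(s)$ contains the actions enabled in $s$. Put $n=|S|$. There is an *edge* $s\to t$ if some enabled action moves from $s$ to $t$ with positive probability. We discard unreachable states.

A *skeleton* $K=(M,\mathrm{start},\Delta)$ has a countable set $M$ of modes and maps $\mathrm{start}:S\to M$ and $\Delta:M\times S\to M$. This is the memory component in [1], except that $M$ may be infinite.

The pairs $\langle m,s\rangle$ are *nodes*. The initial node is $\langle\mathrm{start}(s_{\rm init}),s_{\rm init}\rangle$, and each edge $s\to t$ gives an edge $\langle m,s\rangle\to\langle\Delta(m,s),t\rangle$. A *policy over $K$* assigns to each node a distribution on enabled actions. It induces a Markov chain on the nodes.

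### 2.1 Policy Synthesis for PCTL*

State and path formulas are given by
$$\phi::=\mathit{true}\mid a\mid\neg\phi\mid\phi\wedge\phi\mid \mathbf P_{\sim z}\psi,\qquad \psi::=\phi\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi,$$
where $z\in[0,1]$ is rational and ${\sim}\in\{<,\le,>,\ge\}$. They have their standard meaning in the induced chain, and their truth is invariant under probabilistic bisimulation [9]. We use the abbreviations $\mathbf F$, $\mathbf G$ and $\mathbf P_{=z}$.

**Definition 1 (Synthesis problem).** For a class $\mathcal K$ of skeletons, $\mathrm{Syn}(\mathcal M,\mathcal K)$ is the set of state formulas that hold at the initial node under some policy over some $K\in\mathcal K$.

Both $\mathcal M$ and $\mathcal K$ are fixed. We write $\mathrm{Fin}$ for the class of finite skeletons. The class $\mathrm{Hist}$ consists of the skeleton that stores the whole state history. Its nodes form a tree, and every policy unfolds to a policy over it.

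### 2.2 Useful Facts About Choices

The *uniform chain* plays all enabled actions with equal probability. Write $b(s,t)$ for its transition probabilities and $b(w)$ for their product along a path $w$. A *class* is a bisimilarity class of this chain.

A state $s$ is a *choice state* if it has actions $\alpha,\alpha'$ with $P(C\mid s,\alpha)\ne P(C\mid s,\alpha')$ for some class $C$. If labels are distinct, this just says that two actions have different successor distributions. A state is *active* if a choice state can be reached from it in zero or more steps. Nodes inherit these terms from their states.

For each choice state fix such actions, and put
$$D_s=P(\cdot\mid s,\alpha)-P(\cdot\mid s,\alpha').$$
The entries of $D_s$ sum to zero, so $D_s(C)\ne0$ for at least two classes $C$.

A choice node has *bias* $x$ if it plays the uniform distribution with $x$ added to the weight of $\alpha$ and subtracted from that of $\alpha'$. Its successor distribution is then $b(s,\cdot)+xD_s$. When we specify a policy by biases, all other nodes play uniformly. Let $p$ be half the least positive value of $b(s,t)$.

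**Lemma 1.**

(a) There are a rational $\eta>0$ and state formulas $\chi_C$ with the following property. Under every policy specified by biases in $[-2\eta,2\eta]$, each edge has probability at least $p$, and $\chi_C$ holds exactly at the nodes whose state lies in the class $C$.

(b) Changing a policy at inactive nodes changes the truth of no state formula.

**Lemma 2.** Given an MDP, a finite skeleton and a formula, it is decidable whether some policy over the skeleton satisfies the formula.

Lemma 2 is the decidability claim of [1]. We prove it by standard means, because the calculus given there is unsound (Section 5).

### 2.3 Counter Machines

A *counter machine* has finitely many locations, including distinct locations $\ell_0$ and $\ell_*$. It starts in $\ell_0$ with two counters at zero. An instruction tests each counter for being zero or positive, adds $k_j\in\{-1,0,1\}$ to counter $j$, and moves to a location. Only positive counters are decremented. Several instructions may be enabled.

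The machine *halts* if some computation reaches $\ell_*$. It *recurs* if some computation visits $\ell_*$ infinitely often. Halting is $\Sigma^0_1$-hard [10], and recurrence is $\Sigma^1_1$-hard [11].

## 3 The Reduction

### 3.1 Introduction and Overview

We state the two theorems first. All proofs are in Section 6.

**Theorem 1 (Dichotomy for MDPs).** Let $\mathcal M$ be any MDP.

(a) If no active state lies on a cycle, then one finite skeleton suffices for every formula in $\mathrm{Syn}(\mathcal M,\mathrm{Hist})$, and this set is decidable.

(b) Otherwise $\mathrm{Syn}(\mathcal M,\mathrm{Hist})$ is $\Sigma^1_1$-complete and $\mathrm{Syn}(\mathcal M,\mathrm{Fin})$ is $\Sigma^0_1$-complete.

Partition refinement and graph search determine the case in polynomial time. In case (b), Lemma 2 implies that no computable function of the formula bounds the number of modes needed.

For a skeleton $K$, let $\nu(K)$ be the number of reachable choice nodes. This counts the distributions that synthesis has to choose.

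**Theorem 2 (Dichotomy for memory).** Suppose that the states of $\mathcal M$ have distinct labels, and that every cycle of active states contains a choice state. Let $\mathcal K$ be any class of skeletons.

(a) If $\nu$ has a finite bound on $\mathcal K$, then $\mathrm{Syn}(\mathcal M,\mathcal K)$ is decidable.

(b) Otherwise it is $\Sigma^0_1$-hard.

(c) If $\nu(K)$ is infinite for some $K\in\mathcal K$, then it is $\Sigma^1_1$-hard.

The lower bounds hold for formulas of $\mathbf P$-nesting depth two.

Neither $\mathcal K$ nor its members need be computable. For $\mathcal K=\mathrm{Hist}$, depth two is optimal by [6].

The reduction has three steps. We translate a counter machine into a machine with real registers, describe that machine by a formula, and place its registers in $\mathcal M$. Throughout, put $\rho=p^{3n}$.

### 3.2 Linear Machines

A *linear machine* has $d$ real registers and finitely many control states, including $q_0$ and $\mathit{stop}$. A transition $(q,\Gamma,q')$, with $q\ne\mathit{stop}$, carries a finite set $\Gamma$ of constraints
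$$a\cdot r+a'\cdot r'\bowtie0,\qquad a,a'\in\{-1,0,1\}^d,\quad {\bowtie}\in\{=,\ge,>\}.$$
Here $r$ and $r'$ are the old and new register contents.

A *run* is a sequence of configurations $(q_i,r^i)$ that starts in $q_0$, follows transitions, and either is infinite or ends in $\mathit{stop}$. It is *small* if $\sup_i\|r^i\|_\infty\rho^{-di}<\infty$. Finite runs are small.

A *relaxed run* is a set $\mathcal L$ of configurations, one of them in $q_0$, with the following property. Each $(q,r)\in\mathcal L$ with $q\ne\mathit{stop}$ has a transition $(q,\Gamma,q')$, a nonempty finite family of *children* $(q',r_k)\in\mathcal L$, and weights $\lambda_k>0$, such that $(r,\sum_k\lambda_kr_k)$ satisfies $\Gamma$.

**Lemma 3.** From a counter machine $\mathcal C$ one can compute linear machines $Z_{\rm halt}$ and $Z_{\rm rec}$ such that:

- If $\mathcal C$ halts, $Z_{\rm halt}$ has a finite run. Otherwise it has no relaxed run.
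- If $\mathcal C$ recurs, $Z_{\rm rec}$ has a small run. Otherwise it has no relaxed run.

The machines are built as follows.

**Shrinking.** Choose a power of two $N\ge2\rho^{-23}$. Let $H$ be the Sylvester–Hadamard matrix of order $N$, so that its entries are $\pm1$ and $H^{\mathsf T}H=NI$. On $2N+1$ registers $z_0,\dots,z_N,f_1,\dots,f_N$ impose
$$f=H(z_1,\dots,z_N)^{\mathsf T},\qquad (z_0,\dots,z_{N-1})^{\mathsf T}=H^{\mathsf T}f.\tag{1}$$
These equations give $z_{i-1}=Nz_i$. For each $z_0$ they have a unique solution, all of whose entries have absolute value at most $|z_0|$. In that solution
$$z_N=\delta z_0,\qquad\text{where }\delta=N^{-N}.$$

**Registers.** We use nine quantities: a unit $u$ and, for each counter $j$, a *source pair* $(c_j,e_j)$ and a *target pair*. Each quantity is the register $z_0$ of its own copy of (1). There is one further register $g$. Hence
$$d=18N+10\le23N,\qquad 2\delta\le(2/N)^N\le\rho^d.\tag{2}$$

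A pair $(c,e)$ *holds* the integer $m$ if $c=mu$ and $e=\frac{m(m+1)}2u$. Replacing it by $(c-u,e-c)$ *decrements* its value. Replacing it by $(c+u,e+c+u)$ *increments* its value.

**Transitions.** For each location $\ell$ there are control states $\ell$ and $\bar\ell$. The initial transition goes from $q_0$ to $\ell_0$ and requires the new source pairs to be $(0,0)$. Every other transition contains the copies of (1) on the old registers, together with
$$0<g\le u,\qquad e_1,e_2\ge0,\qquad g'=g.$$
It performs the update listed below, leaves the remaining quantities unchanged, and then multiplies all nine quantities by $\delta$. Since $\delta$ times each quantity is available as a register, all coefficients lie in $\{-1,0,1\}$.

- *Execute.* An instruction from $\ell$ to $\ell'$ gives a transition from $\ell$ to $\bar\ell'$. It tests $c_j=0$ or $c_j>0$ as the instruction does, and makes target pair $j$ hold $k_j$.
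- *Transfer.* For each nonempty $J\subseteq\{1,2\}$ there is a loop at $\bar\ell$. It requires $c_j>0$ for $j\in J$, and $c_j=e_j=0$ for $j\notin J$. For $j\in J$ it decrements the source pair and increments the target pair.
- *Swap.* A transition from $\bar\ell$ to $\ell$ requires both source pairs to be $(0,0)$ and copies the target pairs into them.

In $Z_{\rm halt}$, the state $\ell_*$ is $\mathit{stop}$ and has no outgoing transitions. In $Z_{\rm rec}$, the state $\mathit{stop}$ is isolated, and transitions leaving $\ell_*$ omit $g'=g$.

### 3.3 Formulas for Linear Machines

We store a register by moving probability between two ways of leaving a path. The total probability of leaving stays fixed, so both the register and its negative can be read.

**Definition 2 (Layout).** A *layout* for a linear machine is a finite set of *tags*. Each tag $\kappa$ has a control state $q_\kappa$, a state formula $\mathit{tag}_\kappa$, a length $h$, and the following data:

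- path formulas $\omega_0,\dots,\omega_d$, each a conjunction of formulas $\mathbf X^i\phi$ with $i\le h$ and $\phi$ a state formula, such that $\omega_j$ implies $\omega_{j-1}$;
- path formulas $\xi_1,\dots,\xi_d$ such that $\xi_j$ implies $\omega_{j-1}\wedge\neg\omega_j$;
- rationals $1\ge W_0\ge\dots\ge W_d\ge\rho^d$ and $0\le\beta_j\le W_{j-1}-W_j$.

We suppress $\kappa$ in these data and use primes for the data of a second tag $\kappa'$. Put
$$\xi_j^{+1}=\xi_j,\qquad \xi_j^{-1}=\omega_{j-1}\wedge\neg\omega_j\wedge\neg\xi_j,\qquad \xi_j^0=\mathit{false},$$
$$\beta_j^{+1}=\beta_j,\qquad \beta_j^{-1}=W_{j-1}-W_j-\beta_j,\qquad \beta_j^0=0,$$
and define
$$\mathit{Code}_\kappa=\mathit{tag}_\kappa\wedge\bigwedge_{j=0}^d\mathbf P_{=W_j}\omega_j,\qquad \mathit{Next}_{\kappa\kappa'}=\mathbf P_{=W_d}(\omega_d\wedge\mathbf X^h\mathit{Code}_{\kappa'}).$$
Translate a constraint $a\cdot r+a'\cdot r'\bowtie0$ into
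$$\mathbf P_{\bowtie z}\Big(\bigvee_j\xi_j^{a_j}\ \vee\ \big(\omega_d\wedge\mathbf X^h\bigvee_j(\xi'_j)^{a'_j}\big)\Big),\qquad z=\sum_j\beta_j^{a_j}+W_d\sum_j(\beta'_j)^{a'_j}.\tag{3}$$
The superscripts are indices, and $0\le z\le(W_0-W_d)+W_d\le1$. Write $[\Gamma]_{\kappa\kappa'}$ for the conjunction of the translated constraints of $\Gamma$. The formula of the layout is
$$\Phi=\mathbf P_{>0}\mathbf F\bigvee_{q_\kappa=q_0}\mathit{Code}_\kappa\ \wedge\ \mathbf P_{\ge1}\mathbf G\bigwedge_{q_\kappa\ne\mathit{stop}}\Big(\mathit{Code}_\kappa\to\bigvee_{\kappa',\Gamma}(\mathit{Next}_{\kappa\kappa'}\wedge[\Gamma]_{\kappa\kappa'})\Big).$$
The last disjunction ranges over tags $\kappa'$ and transitions $(q_\kappa,\Gamma,q_{\kappa'})$.

**Lemma 4 (Soundness).** If any policy satisfies $\Phi$, then the machine has a relaxed run.

**Lemma 5 (Completeness).** Let $(q_i,r^i)$ be a small run, let $\kappa_i$ be tags with $q_{\kappa_i}=q_i$, and let $\varepsilon>0$. There are numbers $y_{ij}\in[-\varepsilon,\varepsilon]$ for which the following holds. A policy satisfies $\Phi$ if it reaches nodes $v_i$ with positive probability such that, using the data of $\kappa_i$ at $v_i$:

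1. $\mathit{tag}_\kappa$ holds at a reachable node $v$ exactly when $(v,\kappa)=(v_i,\kappa_i)$ for some $i$.
2. From $v_i$, each $\omega_j$ has probability $W_j$ and each $\xi_j$ has probability $\beta_j+W_{j-1}y_{ij}$.
3. Unless $i$ is the last index, paths from $v_i$ satisfying $\omega_d$ are at $v_{i+1}$ after $h$ steps.

The proofs of the two theorems supply the layouts and the policies.

## 4 Conclusions and Future Work

A simple MDP does not make unrestricted PCTL* synthesis decidable unless its choices are confined to a bounded initial phase. Under the hypotheses of Theorem 2, a simple memory structure does not help either: the number of decisions must be bounded in advance.

Our constructions use stochastic policies and Boolean combinations of path formulas. We leave open the corresponding classifications for deterministic policies and for PCTL. We also do not know whether distinct labels are needed in Theorem 2. Its cycle hypothesis cannot simply be removed, as the next section shows.

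## 5 Examples

**Small MDPs.** The example of [1] has one state that can either stay put or move randomly to one of two differently labelled absorbing states. This is a choice state on a cycle. Unrestricted synthesis is therefore $\Sigma^1_1$-complete on that very MDP, with its single atomic proposition.

Now take two differently labelled states and let the controller choose the next state. Every node is a choice node. By Theorem 2, synthesis over a skeleton is decidable exactly when finitely many modes are reachable. It is also undecidable whether remembering the last $k$ states suffices for some $k$.

**The cycle hypothesis.** Let $s_0$ loop with probability $1/2$ and otherwise move to $s_1$. Let $s_1$ lead to a state $c$, which chooses between absorbing states $o_+$ and $o_-$. Give all states distinct labels.

Fix an undecidable set $B$ of positive integers. Let the skeleton count visits to $s_0$ and, on reading $s_1$, retain only whether the count is in $B$. There are two choice nodes. Yet a policy can make $s_0s_1c\,o_+$ possible and $s_0^ks_1c\,o_+$ impossible exactly when $B$ contains just one of $1$ and $k$. So synthesis is undecidable.

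**The tableau calculus.** We use the rules and terminology of the extended version of [1]. As in its worked example, repetitions count for blocking only when separated by an $\mathbf X$-step.

Take one state with empty label, one action and one mode. Let $\theta=\mathit{true}\,\mathbf U\,\mathbf Xa$, which has probability zero. Expanding $\{\theta\}$ gives the poised sets $\{\mathbf Xa\}$ and $\Psi=\{\mathbf X\neg a,\mathbf X\theta\}$. The first has a crossed successor. The second leads back to $\{\theta\}$, and its third occurrence is no-blocked by its first.

Every poised node with an $\mathbf X$-step below it has an $\mathbf X$-successor 0-deadend in its subtree, so it is unambiguous. The last occurrence of $\Psi$ is not the root of a bottom component, because its backlink leaves its subtree. Hence FORCE adds nothing.

The resulting equations allow the variables for $\theta$ and all occurrences of $\Psi$ to equal 1. The calculus thus accepts the false formula $\mathbf P_{\ge1/2}\theta$, contrary to its soundness theorem.

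A better test for forcing 0 or 1 would not be enough. On the chain that tosses a fair coin for $a$ at each step, the formula
$$\psi=\mathbf{XX}a\wedge\neg\big(\mathit{true}\,\mathbf U\,(\mathbf{XX}a\wedge\neg\mathbf{XX}a)\big)$$
has probability $1/2$. Every pivot in its tableau prescribes the outcome of a future toss, so none has probability 1, and there is no ticked leaf. Setting all its formula variables to zero solves the equations, even after adding every correct constraint of the form $x=0$ or $x=1$. A similar need for normalisation is known from unambiguous automata [12].

## 6 Proofs

### Proof of Lemma 1

(a) Take $\eta\le1/(4|A|)$. Then every action keeps at least half its uniform weight, which gives the bound on edges.

Also take $4\eta$ smaller than every nonzero difference between numbers $b(s,Y)$, where $s\in S$ and $Y\subseteq S$. Bisimilarity is obtained from the partition by labels through finitely many refinements. Each refinement separates states by the values $b(s,Y)$ for the current blocks $Y$.

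Suppose that $\chi_Y$ defines the block $Y$. A bias changes the probability of $\mathbf X\chi_Y$ by at most $2\eta$. Thresholds halfway between consecutive possible values therefore recover $b(s,Y)$. The claim follows by induction on the refinements.

(b) The successors of an inactive node are inactive. Under any policy, such a node with state $s$ enters each class $C$ with probability $b(s,C)$. Take two policies that agree at active nodes. Match their active nodes identically, and group their inactive nodes by class. This is a bisimulation between the two chains. ∎

### Proof of Lemma 2

Guess which edges have positive probability and which nodes satisfy each state subformula. Check the guess against the labels and Boolean connectives.

For each subformula $\mathbf P_{\sim z}\psi$, treat the maximal state subformulas of $\psi$ as atoms, and take the product with a deterministic Rabin automaton for $\psi$. Its accepting bottom components depend only on the guess. The acceptance probabilities are the unique solution of the reachability equations, with value 1 on those components and value 0 where they are unreachable [9].

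The coefficients of these equations are linear in the action probabilities. Add the constraints on distributions, the guessed edges and the guessed threshold outcomes. This gives a sentence in the decidable existential theory of the reals. By induction on subformulas, it is true exactly when some policy realises the guess. There are finitely many guesses. ∎

### Proof of Lemma 3

*Constructing runs.* Follow a halting or recurring computation. Simulate each instruction by an execute transition, transfers that empty the source pairs, and a swap. Take $r^0=0$, and let $u=\delta^i$ at time $i\ge1$.

At time $i\ge1$ put $g=\delta^{i'}$, where $i'\ge i$ is the first time at which the control state is $\ell_*$. Then $0<g\le u$, and $g$ changes only on leaving $\ell_*$.

All pairs hold integers of absolute value at most $i$. Since $i(i+1)/2\le2^i$, equation (2) gives $\|r^i\|_\infty\le(2\delta)^i\le\rho^{di}$. So the run is small.

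*An invariant of relaxed runs.* Let $\mathcal L$ be a relaxed run. Call a member *proper* if its control state is neither $q_0$ nor $\mathit{stop}$. Proper members satisfy $0<g\le u$. For either source pair $(c,e)$ define
$$I_k=e-kc+\tfrac{k(k-1)}2u\qquad(k\ge0).$$
We claim that every $I_k$ is nonnegative on every proper member.

First consider barred control states, by induction on $k$. For $k=0$ the claim is the constraint $e\ge0$. Let $k\ge1$. If the member's transition requires $c=e=0$, the claim is immediate. Otherwise the transition decrements this pair, and its children have barred control states. Substitution gives
$$\delta I_k(r)=\sum_l\lambda_lI_{k-1}(r_l)\ge0.$$
At an unbarred control state, the children are barred and $\delta I_k(r)=\sum_l\lambda_lI_k(r_l)\ge0$. This proves the claim.

Since $I_m-I_{m+1}=c-mu$, a pair holds $m\ge0$ exactly when $I_m=I_{m+1}=0$. We conclude:

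> $(*)$ If a source pair holds $m\ge0$ in a positive linear combination of proper members, then it holds $m$ in each of them.

*Extracting a computation.* By $(*)$, the initial transition has a child in $\ell_0$ whose source pairs hold zero.

Suppose that $(\ell,r)$ is a proper member whose source pairs hold $m_1,m_2\ge0$. Its transition executes an instruction enabled at $(\ell,m_1,m_2)$. Let $\ell'$ be the destination and $k_1,k_2$ the increments. Unfold children level by level, multiplying the weights, and consider the weighted sum of each level.

On the first level, all members have control state $\bar\ell'$. In their sum, source pair $j$ holds $m_j$ and target pair $j$ holds $k_j$. By $(*)$, all members have these same source values. The guards therefore force them all to take the same transition. Its updates are linear, so they also describe how the sum changes.

This argument repeats at each level. After $\max(m_1,m_2)$ transfers and one swap, all members have control state $\ell'$, and source pair $j$ of their sum holds $m_j+k_j$.

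If $\ell'$ is $\mathit{stop}$, then $\mathcal C$ halts. Otherwise $(*)$ shows that each member holds the new counter values. Continue from a member whose ratio $g/u$ is at least that of the sum.

Unless the execute transition omitted $g'=g$, this ratio has grown by a factor of at least $\delta^{-2}$. It always lies in $(0,1]$. Thus the process must stop in $Z_{\rm halt}$. In $Z_{\rm rec}$ it never stops, so it must pass through $\ell_*$ infinitely often. ∎

### Proofs of Lemmas 4 and 5

For a node $v$ satisfying $\mathit{Code}_\kappa$, put
$$r_\kappa(v)_j=\Pr\nolimits_v(\xi_j)-\beta_j.$$
Then $\Pr_v(\xi_j^a)=\beta_j^a+a\,r_\kappa(v)_j$ for $a\in\{-1,0,1\}$.

Suppose that $v$ also satisfies $\mathit{Next}_{\kappa\kappa'}$. The event $\omega_d$ depends only on the first $h+1$ nodes. Let the positive-probability paths of length $h$ that satisfy it have probabilities $\lambda_k$ and endpoints $v'_k$. Then $\sum_k\lambda_k=W_d>0$, and every $v'_k$ satisfies $\mathit{Code}_{\kappa'}$.

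The disjuncts in (3) are mutually exclusive. By the Markov property, their union has probability
$$z+a\cdot r_\kappa(v)+a'\cdot\sum_k\lambda_kr_{\kappa'}(v'_k).$$
Consequently,
$$v\models[\Gamma]_{\kappa\kappa'}\quad\Longleftrightarrow\quad\Big(r_\kappa(v),\ \sum_k\lambda_kr_{\kappa'}(v'_k)\Big)\text{ satisfies }\Gamma.\tag{4}$$

For Lemma 4, collect the configurations $(q_\kappa,r_\kappa(v))$ for all tags $\kappa$ and all nodes $v\models\mathit{Code}_\kappa$ reached with positive probability. The first conjunct of $\Phi$ supplies one in $q_0$. By the second conjunct, every such node satisfies the formula under $\mathbf G$. Hence (4) shows that these configurations form a relaxed run.

For Lemma 5, let $\Pi_i$ be the product of the numbers $W_d$ of $\kappa_0,\dots,\kappa_{i-1}$. Using the data of $\kappa_i$, put
$$y_{ij}=\frac{\mu\,r^i_j}{\Pi_iW_{j-1}}.$$
The denominator is at least $\rho^{d(i+1)}$. Because the run is small, a sufficiently small $\mu>0$ gives $|y_{ij}|\le\varepsilon$ for all $i,j$.

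Conditions 1–3 give $\mathit{Code}_{\kappa_i}$ at $v_i$. Unless $i$ is last, they also give $\mathit{Next}_{\kappa_i\kappa_{i+1}}$, and the pair in (4) equals $(\mu/\Pi_i)(r^i,r^{i+1})$. This pair satisfies the constraints of the run's transition, since they are homogeneous. No other codes hold at reachable nodes. Hence $\Phi$ holds. ∎

### Proof of Theorem 1

(a) Predecessors of active states are active. The active states on a path therefore form a prefix, and by assumption that prefix has no repetitions. By Lemma 1(b) we may play uniformly after it. A skeleton that stores the first $n$ states thus suffices, and Lemma 2 applies.

(b) *Upper bounds.* Enumerating finite skeletons and applying Lemma 2 puts $\mathrm{Syn}(\mathcal M,\mathrm{Fin})$ in $\Sigma^0_1$.

For $\mathrm{Hist}$, quantify existentially over the countably many action probabilities and the truth sets of the state subformulas. For each path formula under a $\mathbf P$, take a deterministic Muller automaton. The probability that its set of infinitely visited states is $F$ equals
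$$\lim_{i\to\infty}\lim_{j\to\infty}\Pr(\text{the set of its states visited at times }i,\dots,j\text{ is }F).$$
Correctness of the truth sets is therefore arithmetical in the quantified objects. This gives membership in $\Sigma^1_1$.

*Choosing places for the registers.* Take a simple cycle of active states, of length $m\le n$ and probability $\pi$ in the uniform chain. Let $\tau$ be a shortest path from the cycle to a choice state $c$. Its length $k$ satisfies $0\le k<n$. Let $s$ be its first state, and let $t$ be the successor of $s$ on the cycle. If $k>0$, then $\tau$ leaves the cycle at once. Choose a class $C$ with $t\notin C$ and $D_c(C)\ne0$.

In the history tree, the *spine* goes to $s$ and then follows the cycle forever. The nodes at which its rounds begin are *sites*. The *knob* of a site is the node reached from it along $\tau$. Only knobs will have nonzero bias.

Put $\gamma=D_c(t)/b(s,t)$ if $k=0$, and $\gamma=0$ otherwise. Consider a site whose knob has bias $x$.

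- The next round is completed with probability $\pi(1+\gamma x)$.
- The probability of leaving the spine immediately and being in $C$ after $k+1$ steps is $\beta+x\,b(\tau)D_c(C)$. Here $\beta$ is its value under the uniform policy.

No other bias affects either event. Note that $\beta\le1-b(s,t)\le1-\pi^2$.

*The layout.* Let $[c]$ be the class of $c$, and define
$$\mathit{bias}(x)=\chi_{[c]}\wedge\mathbf P_{=b(c,C)+xD_c(C)}\mathbf X\chi_C,$$
$$\mathit{spine}=\mathbf P_{>0}\mathbf X^n\mathbf F\big(\chi_{[c]}\wedge\neg\mathit{bias}(0)\big).$$
Suppose that only knobs are biased, with biases in $[-2\eta,2\eta]$. By Lemma 1(a), for $x\ne0$ the first formula identifies the knobs of bias $x$. The second holds exactly when some nonzero bias occurs at least $n$ levels below. Since $k<n$, it never holds off the spine.

The tags are the control states $q$ of the linear machine. Give them distinct rationals $x_q\in(\eta,2\eta]$. With $h_j=(2j+1)m$ and $h=h_d$, put
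$$\mathit{tag}_q=\mathbf P_{>0}\mathbf X^k\mathit{bias}(x_q),\qquad \omega_j=\bigwedge_{i\le h_j}\mathbf X^i\mathit{spine},$$
$$\xi_j=\omega_{j-1}\wedge\mathbf X^{h_{j-1}+1}\neg\mathit{spine}\wedge\mathbf X^{h_{j-1}+k+1}\chi_C,$$
$$W_j=(1+\gamma x_q)\pi^{2j+1},\qquad \beta_j=W_{j-1}\beta.$$
We have $W_d\ge p^h\ge p^{3nd}=\rho^d$, so this is a layout.

*The policy.* Given a small run, allot consecutive blocks of $2d+1$ rounds to its configurations. Let $v_i$ be the first site of block $i$, and give its knob bias $x_{q_i}$. The remaining rounds of the block form $d$ pairs. Give the two knobs of pair $j$ the biases
$$x=\frac{y_{ij}}{b(\tau)D_c(C)},\qquad x'=-\frac{x}{1+\gamma x},$$
with $y_{ij}$ from Lemma 5. For a sufficiently small $\varepsilon$, depending only on $\mathcal M$, both lie in $[-\eta,\eta]$.

If the run is finite, also give bias $\eta$ to the knob of one site at least $n$ steps beyond the last block. In either case, $\mathit{spine}$ holds along all the blocks.

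Only the first knob of a block has bias above $\eta$, and a knob has just one ancestor at distance $k$. This gives condition 1 of Lemma 5. Since $(1+\gamma x)(1+\gamma x')=1$, each pair of rounds is completed with probability $\pi^2$. Its designated exit has probability $\beta+y_{ij}$. This gives condition 2. Condition 3 holds because $\omega_d$ follows the spine. Thus $\Phi$ is satisfied.

For a finite run, only finitely many histories are biased, so the policy has finite memory.

Lemmas 3 and 4 now complete both reductions. The formula for $Z_{\rm rec}$ belongs to $\mathrm{Syn}(\mathcal M,\mathrm{Hist})$ exactly when $\mathcal C$ recurs. The formula for $Z_{\rm halt}$ belongs to $\mathrm{Syn}(\mathcal M,\mathrm{Fin})$ exactly when $\mathcal C$ halts. ∎

### Proof of Theorem 2

By the cycle hypothesis, a path through active non-choice states repeats no state. Any $n$ consecutive active nodes on a path therefore include a choice node.

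(a) Each reachable active node lies at most $n$ steps after the initial node or a reachable choice node. Out-degrees are at most $n$. So the number of reachable active nodes is bounded over $\mathcal K$.

By Lemma 1(b), we may merge inactive nodes that have the same state. Synthesis over $K$ then becomes memoryless synthesis in an MDP of bounded size, whose labels, actions and probabilities come from $\mathcal M$. Only finitely many such MDPs occur, up to isomorphism. An algorithm containing this finite list applies Lemma 2 to each.

(b), (c) *Links and cells.* Since labels are distinct, a finite path can be described by a conjunction of formulas $\mathbf X^i\phi$ with $\phi$ propositional. We identify the path with this formula.

A *link* is a path of positive length between choice states, with no choice state in its interior. It has length at most $n$. If a link $w$ begins with $s\to t$, put $\gamma_w=D_s(t)/b(s,t)$. From a node of bias $x$, its probability is $b(w)(1+\gamma_wx)$.

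A *cell* is a concatenation $ww'$ of two links. Let $s,s'$ be their first states, and let $x,x'$ be the biases there. We choose an *exit* $e$, which is a path that branches off the cell.

- If $\gamma_{w'}\ne0$, let $e=st$, where $D_s(t)\ne0$ and $t$ is not the second state of $w$. Given $y$, set
$$x=\frac y{D_s(t)},\qquad x'=-\frac{\gamma_wx}{\gamma_{w'}(1+\gamma_wx)}.$$
- If $\gamma_{w'}=0$, let $e$ be $w$ followed by a state $t$ with $D_{s'}(t)\ne0$. Given $y$, set
$$x=0,\qquad x'=\frac y{b(w)D_{s'}(t)}.$$

In both cases the cell has probability $b(ww')$ and its exit has probability $b(e)+y$. There are finitely many cells, so some $\varepsilon>0$ ensures $|x|,|x'|\le\eta$ whenever $|y|\le\varepsilon$.

*The layout.* A *block* is a link $w_0$ followed by $d$ cells. The tags are all pairs $\kappa$ of a control state and a block. Give them distinct rationals $x_\kappa\in(\eta,2\eta]$.

Let $h$ be the length of the block, and let $\omega_j$ be its prefix consisting of $w_0$ and the first $j$ cells. Let $\xi_j$ be $\omega_{j-1}$ followed by the exit $e_j$ of cell $j$. Put
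$$W_j=b(\omega_j)(1+\gamma_{w_0}x_\kappa),\qquad \beta_j=W_{j-1}b(e_j).$$
For the first state $s$ of the block, fix $t$ with $D_s(t)\ne0$, and put
$$\mathit{tag}_\kappa=\mathbf P_{=b(s,t)+x_\kappa D_s(t)}(s\wedge\mathbf Xt).$$
Again $W_d\ge p^{(2d+1)n}\ge\rho^d$, so this is a layout. It does not depend on $\mathcal K$.

*The policy.* If $\nu$ has no finite bound, members of $\mathcal K$ have choice nodes arbitrarily far from the initial node. Shortest paths to these nodes repeat no node and contain arbitrarily many consecutive links.

If $\nu(K)$ is infinite, apply König's lemma to a breadth-first tree of the reachable active nodes. This gives an infinite path without repeated nodes. After a finite prefix it consists of links.

Given a small run, take such a path with room for one block per configuration. Let $v_i$ start block $i$, and let $\kappa_i$ pair $q_i$ with that block. Give $v_i$ bias $x_{\kappa_i}$. In its $j$th cell, use the biases for the number $y_{ij}$ from Lemma 5. These assignments do not conflict, because no node repeats.

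Only the nodes $v_i$ have bias above $\eta$, which gives condition 1 of Lemma 5. Conditions 2 and 3 follow from the cell probabilities and the determinism of the skeleton. Leaving the path and later returning to it causes no difficulty, since each event $\omega_j$ or $\xi_j$ is decided no later than the first departure. Thus the policy satisfies $\Phi$.

Lemmas 3 and 4 now give (b) using $Z_{\rm halt}$, and (c) using $Z_{\rm rec}$.

*Nesting depth.* Here $\mathit{Code}_{\kappa'}$ is a conjunction of formulas $\mathbf P_{=z}\psi$ with no $\mathbf P$ inside $\psi$. Under every policy, $\omega_d$ describes a single path. Wherever $\mathit{Code}_\kappa$ holds, $\mathit{Next}_{\kappa\kappa'}$ is therefore equivalent to the conjunction of the corresponding formulas
$$\mathbf P_{=W_dz}(\omega_d\wedge\mathbf X^h\psi).$$
After this replacement, $\Phi$ has nesting depth two. ∎
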